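# RECORDING LENGTH SETS A SHARP FLOOR ON POOLED READOUT RISK IN NEAR-CRITICAL LINEAR RANDOM NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooled features are usually cut from one recording, but the known critical law for their Gram matrix assumes independent windows. We determine how far that assumption can be relaxed in a stationary linear network with complex Ginibre coupling, width $N$ and stability gap $\varepsilon$. The limit is $N\to\infty$ followed by $\varepsilon\downarrow0$, and the task is to learn an isotropic Gaussian linear teacher. Suppose the recording has length $\ell N\varepsilon$ and supplies $\alpha N$ labeled features, $\alpha<1$, through arbitrary linear temporal poolings chosen independently of the path. Then every estimator has normalized test risk at least $(1-\alpha)\,2/(2+\ell)$, even with noiseless labels. The bound is attained when the test window is much longer than $\varepsilon^{-1/2}$ and the number of labels is much larger than $N\varepsilon$.

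We also find the Gram spectrum and the noisy-label Bayes risk of sliding windows, for integrable kernels of bounded variation at scales $\varepsilon^{-1/2}\ll T\ll\varepsilon^{-1}$. The independent-window law holds once the stride is much larger than $T$, which can be far below the relaxation time. It fails at every fixed ratio of stride to $T$. As that ratio tends to zero at fixed recording length, every such kernel reaches the same risk $2/(2+\ell)$.

## 1 INTRODUCTION

An experimenter records a network once, slides a window along the recording, and fits a readout to the resulting features. A longer window concentrates the feature variance in fewer directions, which suggests that less data should suffice. However, all windows share one trajectory. We ask how much pooling can help when the limited resource is recording time.

Near instability, random recurrence has explicit covariance laws at a single frequency (Hu & Sompolinsky, 2022), in discrete time (Zavatone-Veth, 2026), and at equal times (Feng, 2026). Anonymous (2026) obtained the law for a general pooling kernel in the intermediate regime

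$$T\sqrt\varepsilon\to\infty,\qquad T\varepsilon\to0.$$

There the variance occupies about $N\varepsilon/T$ directions, and kernels with equal participation dimension have different readout curves. That paper also derives the Gram law of $n\asymp N\varepsilon/T$ independent windows. It explicitly leaves out training on one contiguous trajectory.

Two difficulties arise on a trajectory. The spectral densities at different frequencies do not commute, so spatial and temporal correlations do not separate. A lower bound must also cover designs that mix kernels, scales and positions arbitrarily.

For the complex model, in the same order of limits and with an isotropic Gaussian teacher, our contributions are:

1. We prove a risk floor for all linear pooling designs chosen independently of the path, and give a design that attains it when $n\gg N\varepsilon$. If labels come from a stream with white noise of amplitude $\sigma\gg\varepsilon$, the floor $2/(2+\ell)$ also covers adaptive and nonlinear pooling.
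2. We derive the Gram law and Bayes risk of sliding windows in the intermediate regime. Dense overlap brings every integrable kernel of bounded variation to the floor.
3. We show that the independent-window Gram law extends to strides much larger than $T$, and to no fixed multiple of $T$.
4. We give two participation-matched kernels whose risk ranking at small sample ratios reverses when independent windows are replaced by consecutive ones.

Thus the window scale sets the number of labels needed, but the required recording length is of order $N\varepsilon$ at every intermediate scale. We make no claim about a joint limit in $N$ and $\varepsilon$, real coupling matrices, or prediction of future states.

## 2 POOLED FEATURES FROM ONE RECORDING

Let $G_N$ have independent $\mathcal{CN}(0,1/N)$ entries, let $0<g<1$, and consider

$$dx_t=-Ax_t\,dt+dB_t,\qquad A=I-gG_N,\qquad \varepsilon=1-g^2, \tag{1}$$

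with standard complex Brownian noise. Write $\tau_N=N^{-1}\operatorname{tr}$. Almost surely, the normalized trace and the norm of every polynomial in $G_N,G_N^*$ converge to those of the same polynomial in a standard circular element $c$ (Haagerup & Thorbjørnsen, 2005). We fix such a realization, and all expectations are conditional on it. For large $N$ the system is stable, and we take its stationary solution.

Set $R_\omega=(A+i\omega)^{-1}$ and $Q_\omega=R_\omega R_\omega^*$. A *filter* is a function $w\ge0$ with $0<\int w(\omega)(1+\omega^2)^{-1}d\omega<\infty$. Its covariance is

$$C[w]=\int_{\mathbb R}w(\omega)Q_\omega\,\frac{d\omega}{2\pi}. \tag{2}$$

The unpooled state has $w=1$. Pooling at scale $T$ with a real kernel $h$, $\|h\|_2=1$, gives $w_T(\omega)=T\psi(T\omega)$, where $\psi(u)=|\int h(t)e^{-iut}dt|^2$. Inside the limiting trace $\tau$, the same symbols refer to $c$ in place of $G_N$. In particular,

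$$\tau(Q_\omega)=1/a(\omega),\qquad a(\omega)=\varepsilon+\omega^2 .$$

The teacher $\beta\sim\mathcal{CN}(0,I/N)$ is independent of the path. The learner knows $G_N$, the recorded path and the labels. It predicts $z^*\beta$ for an independent test feature $z\sim\mathcal{CN}(0,C[w])$. Let $\Gamma/N$ be the posterior covariance of $\beta$. The smallest normalized mean-squared error of any predictor is

$$\mathcal R[w]=\frac{\mathbb E\,\tau_N(C[w]\Gamma)}{\tau_N(C[w])}. \tag{3}$$

A *design* consists of $n$ finite complex measures $\nu_j$ on $[0,L]$, giving features and labels

$$z_j=\int x_t\,\nu_j(dt),\qquad y_j=z_j^*\beta. \tag{4}$$

The measures may depend on $G_N$ and $w$, but not on the path or the teacher. For these noiseless labels, $\Gamma$ is the orthogonal projection onto the complement of the span of the $z_j$, and minimum-norm interpolation attains (3). Label noise can only raise the risk.

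Throughout, $o_N(1)$ tends to zero as $N\to\infty$ at fixed $\varepsilon$. A quantity is $o(1)$ if $\limsup_N$ of its absolute value tends to zero as $\varepsilon\downarrow0$.

## 3 A RECORDING-LENGTH FLOOR AND A SLIDING-WINDOW LAW

**Theorem 1 (Recording-length floor).** *Fix $\ell>0$ and $\alpha\in[0,1)$. Suppose that $L/N\to\ell\varepsilon$ and $n/N\to\alpha_\varepsilon$ at fixed $\varepsilon$, and that $\alpha_\varepsilon\to\alpha$. Uniformly over designs and filters,*

$$\mathcal R[w]\ \ge\ (1-\alpha)\,\mathcal B[w]-o(1),\qquad 
\mathcal B[w]=\frac{\int w/(a+\ell\varepsilon/2)\,d\omega}{\int w/a\,d\omega}\ \ge\ \frac{2}{2+\ell}. \tag{5}$$

*If $\alpha_\varepsilon/\varepsilon\to\infty$, the equally spaced snapshots $z_j=x_{jL/n}$ satisfy $\mathcal R[w]=(1-\alpha)\mathcal B[w]+o(1)$, uniformly in $w$.*

The two resources enter separately. The label count contributes the factor $1-n/N$. The recording replaces the gap $\varepsilon$ by $\varepsilon+L/(2N)$ in the power spectrum of the unexplained signal.

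**What pooling can gain.** Direct integration and dominated convergence give

$$\mathcal B[1]=\sqrt{\frac2{2+\ell}},\qquad \mathcal B[w_T]\longrightarrow\frac2{2+\ell}\quad\text{if }T\sqrt\varepsilon\to\infty. \tag{6}$$

For $\alpha=0$, pooling the test feature can therefore square the optimal unpooled risk, and can do no better. Reaching risk $\delta$ requires $\ell\ge2(1/\delta-1)$, however small the participation dimension becomes.

**What learned pooling can gain.** Some restriction on the design is necessary. The path on any interval spans $\mathbb C^N$, so a path-dependent design with exact labels can synthesize arbitrary features from a very short recording. A small amount of noise removes this possibility.

**Corollary 1 (Adaptive pooling).** *Let $L/N\to\ell\varepsilon$. Suppose the learner observes the whole label stream $dY_t=x_t^*\beta\,dt+\sigma\,dB'_t$ on $[0,L]$, where $B'$ is an independent standard complex Brownian motion and $\sigma=\sigma_\varepsilon$ satisfies $\sigma/\varepsilon\to\infty$. Then $\mathcal R[w]\ge\mathcal B[w]-o(1)$, uniformly in $w$.*

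This covers any processing of the stream, including pooling weights learned from the data.

**What sliding windows see.** Call $h$ *admissible* if it is real, integrable, of bounded variation, and $\|h\|_2=1$. Then $\psi$ is continuous and $\psi(u)=O((1+u^2)^{-1})$. Boxcar, exponential, triangular, Hann and Gaussian kernels are admissible. Take windows at stride $sT$:

$$z_j=\int T^{-1/2}h(t/T-js)\,x_t\,dt,\qquad 1\le j\le n,\qquad \frac nN\to\frac{\gamma\varepsilon}{T}. \tag{7}$$

Let $Z$ have columns $z_j$, and let $K=\varepsilon Z^*Z/N$ be the Gram matrix. The labels now carry independent $\mathcal{CN}(0,\lambda/\varepsilon)$ noise, so $\lambda$ is the limiting noise-to-signal ratio.

For $\theta\in\mathbb R/2\pi\mathbb Z$, define the alias sum

$$\langle f(\psi)\rangle_\theta=\frac1s\sum_{k\in\mathbb Z}f(\psi(u_k)),\qquad u_k=\frac{\theta+2\pi k}{s}. \tag{8}$$

We write $\mathbb E_\theta$ for the uniform average, so that $\mathbb E_\theta\langle f(\psi)\rangle_\theta=\int f(\psi(u))\,du/2\pi$. The notation $s=\infty$ stands for any sequence $s_\varepsilon\to\infty$. In that case (8) means this integral and does not depend on $\theta$.

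Let $t(\theta)$ be the unique positive solution of

$$\lambda t+\big\langle\sqrt{1+2t\psi}-1\big\rangle_\theta=\gamma. \tag{9}$$

**Theorem 2 (Sliding-window law).** *Fix an admissible kernel, $\gamma,\lambda>0$ and $s\in(0,\infty]$. Take $N\to\infty$, followed by $\varepsilon\downarrow0$ with $T\sqrt\varepsilon\to\infty$ and $T\varepsilon\to0$. The empirical spectral measure of $K$ converges weakly in probability to the mixture $\mu_s=\mathbb E_\theta\,\mu_{s,\theta}$, where $\mu_{s,\theta}$ has free cumulants*

$$\kappa_p(\theta)=(\gamma/2)^{p-1}\,\mathrm{Cat}_{p-1}\,\langle\psi^p\rangle_\theta. \tag{10}$$

*The Bayes risk $\mathcal R[w_T]$ converges to*

$$\mathcal R_s=\mathbb E_\theta\frac{\gamma}{t(\theta)}-\lambda
=\mathbb E_\theta\Big\langle\frac{2\psi}{1+\sqrt{1+2t(\theta)\psi}}\Big\rangle_\theta. \tag{11}$$

*Independent windows have the limits $\mu_\infty$ and $\mathcal R_\infty$.*

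Here $\mathrm{Cat}_q$ is the Catalan number. The law $\mu_\infty$ is the one in Corollary 5 of Anonymous (2026). The windows cover a duration $nsT$, so the normalized recording length is $\ell=\gamma s$.

**Corollary 2 (Every kernel reaches the floor).** *Fix $\ell,\lambda>0$ and put $\gamma=\ell/s$. For every admissible kernel, $\mathcal R_s\to2/(2+\ell)$ as $s\downarrow0$.*

**Corollary 3 (Stride threshold).** *For every admissible kernel, every $\gamma>0$ and every finite $s$,*

$$\int\log(1+x/\lambda)\,\mu_s(dx)\le\int\log(1+x/\lambda)\,\mu_\infty(dx)\qquad(\lambda>0). \tag{12}$$

*Equality can hold only at isolated values of $\lambda$. In particular, $\mu_s\ne\mu_\infty$.*

The functional in (12) is the spectral expression for the information per label about the teacher. By Theorem 2 and Corollary 3, the threshold stride has order $T$. Spacing the windows by the relaxation time $1/(1-g)\sim2/\varepsilon$ overshoots this threshold by a diverging factor of order $1/(T\varepsilon)$.

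## 4 PROOF STRATEGY

We first replace the recording by a periodic one, at vanishing cost in total variation. Its Fourier modes are independent Gaussian vectors with covariances $Q_\omega$. A known deterministic equivalent describes the posterior through a system of equations with one unknown per frequency.

The main new step is a formula for $\tau(Q_\omega(1+C[w])^{-1})$ that holds uniformly in $\omega$ and depends only on $w(\omega)$ and $a(\omega)$. We obtain it from an exact sum over polygon dissections. It supplies explicit subsolutions and supersolutions of the system.

For the lower bound, we give the learner the exact label of every slow mode. The remaining part of any design is close in operator norm to an isotropic Gaussian design, and so removes at most a fraction $n/N$ of the residual variance, to leading order. Appendix A proves the frequency formula, Appendix B gives the reductions, and Appendices C and D prove the two theorems and their corollaries.

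## 5 EXACT LOW-ORDER COMPARISONS

Let $\phi$ be the autocorrelation of $h$, and take $s=1$. Poisson summation gives

$$\langle\psi\rangle_\theta=\sum_j\phi(j)e^{-ij\theta},\qquad \langle\psi^2\rangle_\theta=\sum_j(\phi*\phi)(j)e^{-ij\theta}.$$

**Consecutive bins match three moments.** For $h=\mathbf 1_{[0,1]}$ these sums are $1$ and $(2+\cos\theta)/3$. Since $\kappa_1=1$, the first three moments of $\mu_{1,\theta}$ are affine in its cumulants. Hence $\mu_1$ and $\mu_\infty$ share three moments. The fourth moment is $\kappa_4+4\kappa_3+2\kappa_2^2+6\kappa_2+1$, so

$$\int x^4\,d\mu_1-\int x^4\,d\mu_\infty=2\operatorname{Var}_\theta\kappa_2=\frac{\gamma^2}{36}.$$

**The sampling scheme can reverse a ranking.** Consider the boxcar and the Gaussian kernel with $\phi(v)=e^{-9\pi v^2/8}$. Anonymous (2026) matches this pair: with $J_p=\int\psi^p\,du/2\pi$, both have $J_2=2/3$. Their values of $J_3$ are $11/20$ and $8/(9\sqrt3)$, respectively.

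Fix $\lambda>0$. For independent windows, (11) gives $\mathcal R_\infty=1-J_2t/2+J_3t^2/2+O(t^3)$. By (9), the two values of $t$ agree up to $O(\gamma^3)$. The Gaussian has the smaller $J_3$, and therefore the smaller risk for small $\gamma$.

For consecutive windows,

$$\mathcal R_1=1-\frac\gamma2\,\mathbb E_\theta\frac{\langle\psi^2\rangle_\theta}{\lambda+\langle\psi\rangle_\theta}+O(\gamma^2). \tag{13}$$

Put $b=1+\lambda$. The average in (13) is $2/(3b)$ for the boxcar. For the Gaussian, write $\langle\psi\rangle_\theta=1+U$ and $\langle\psi^2\rangle_\theta=2V/3$. With $\delta=e^{-9\pi/16}\in(0.170,0.171)$,

$$U=2\sum_{j\ge1}\delta^{2j^2}\cos j\theta,\qquad V=1+2\sum_{j\ge1}\delta^{j^2}\cos j\theta .$$

Thus $|U|<0.06$, $V\ge0$, $\mathbb E_\theta V=1$ and $\mathbb E_\theta UV\ge2\delta^3>0.009$. It follows that

$$\mathbb E_\theta\frac{V}{b+U}=\frac1b-\frac1{b^2}\,\mathbb E_\theta\Big[UV-\frac{U^2V}{b+U}\Big]<\frac1b-\frac{0.009-0.004}{b^2}.$$

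On consecutive windows, the boxcar therefore has the smaller risk for small $\gamma$.

**Relation to prior sampling laws.** The closest result is the independent-window law of Anonymous (2026). Its Marchenko–Pastur factor also appears in the population laws of Zavatone-Veth (2026) and Feng (2026). Liu et al. (2015) obtain spectral laws for linear time series with simultaneously diagonalizable coefficients, a condition that fails here. Our Fourier reduction follows the classical circulant approach that they also use.

Couillet et al. (2016) give deterministic equivalents for one trajectory of a noisy discrete-time reservoir whose coupling has norm below one. They neither take a critical limit nor optimize over pooling designs. Simchowitz et al. (2018) showed that linear estimation from one trajectory need not pay for the mixing time. Their guarantees concern recordings longer than the dimension, whereas $L/N\to0$ in Theorem 1.

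**Discussion and limitations.** In this model, the choice of kernel matters when labels are scarce, and its effect disappears when one recording is labeled densely. The floor remains valid for $n\asymp N\varepsilon/T$, but we do not identify the best design at that label budget. All results use the ordered limit, linear dynamics and complex Gaussian coupling. The risk statements also use an isotropic teacher and an independent test feature.

## A A FREQUENCY-RESOLVED COVARIANCE LAW

This appendix concerns the circular element only. The free-probability facts used below are in Nica & Speicher (2006).

Let $M$ have the Marchenko–Pastur law with moments $\mathrm{Cat}_q$, and put

$$m(x)=\mathbb E\frac1{1+xM/2}=\frac2{1+\sqrt{1+2x}}.$$

Then $x\,m(x)=\sqrt{1+2x}-1$. Moreover, for $x\ge0$ and $\chi>0$,

$$m(x/\chi)\ \text{ lies between }\ m(x)\ \text{ and }\ \sqrt\chi\,m(x). \tag{14}$$

**Lemma 1 (Localization in frequency).** *Let $w=\varepsilon a v$, where $v=v_\varepsilon\ge0$ is bounded in $L^1$ and in $L^\infty$, uniformly in $\varepsilon$. Suppose that for every fixed $H$,*

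$$\sup_{|\omega|\le H\sqrt\varepsilon,\ |x|\le H}|v(\omega+\varepsilon x)-v(\omega)|\to0 .$$

*Then, as $\varepsilon\downarrow0$, uniformly in $\omega\in\mathbb R$,*

$$\tau\big(Q_\omega(1+C[w])^{-1}\big)=\frac{1+o(1)}{a(\omega)}\;m\!\Big(\frac{w(\omega)}{a(\omega)^2}\Big). \tag{15}$$

### A.1 An exact product formula

For $|\zeta|\ge1$, let $Q(\zeta)=(\zeta-gc)^{-1}(\bar\zeta-gc^*)^{-1}$. Given $\zeta_0,\dots,\zeta_q$, set

$$a_r=|\zeta_r|^2-g^2,\qquad e_{rj}=\frac{g^2}{\zeta_r\bar\zeta_j-g^2}.$$

The spectral radius of $gc$ is $g<1$, so every resolvent has a norm-convergent Neumann series. The trace of a word in $c,c^*$ counts its noncrossing pairings of letters $c$ with letters $c^*$.

Represent the $2q+2$ resolvents in $Q(\zeta_0)\cdots Q(\zeta_q)$ by the vertices $0,\bar0,\dots,q,\bar q$ of a polygon. A pairing determines a number of strands between each $r$ and each $\bar j$. The edges that carry strands do not cross. Conversely, each noncrossing set of such edges with positive multiplicities comes from exactly one term of the expansion and one pairing. Indeed, the strands at a vertex must be ordered by destination, and parallel strands must be nested. Summing over the multiplicity of the edge $r\bar j$ gives

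$$\sum_{k\ge1}\big(g^2/(\zeta_r\bar\zeta_j)\big)^k=e_{rj}.$$

The sides $r\bar r$ and $(r+1)\bar r$ cross nothing, so their contributions factor out. The Neumann prefactors combine with the first kind through $|\zeta_r|^{-2}(1+e_{rr})=1/a_r$. Hence $\tau(Q(\zeta_0))=1/a_0$, and for $q\ge1$,

$$\tau\big(Q(\zeta_0)\cdots Q(\zeta_q)\big)=\prod_{r=0}^q\frac{1+e_{r+1,r}}{a_r}\ \sum_{\mathcal D}\prod_{r\bar j\in\mathcal D}e_{rj}. \tag{16}$$

Indices are cyclic, and $\mathcal D$ ranges over noncrossing sets of diagonals that join unbarred to barred vertices. The two- and three-frequency cases appear in Anonymous (2026).

Each of the $|\mathcal D|+1$ faces has at least four sides. Thus $4(|\mathcal D|+1)\le2q+2+2|\mathcal D|$, which gives $|\mathcal D|\le q-1$.

### A.2 Convergence of moments

Take $\zeta_r=1+i\omega_r$ with $\omega_r=\omega_0+\varepsilon x_r$ and $x_0=0$. Then

$$\zeta_r\bar\zeta_j-g^2=\varepsilon+\omega_r\omega_j+i(\omega_r-\omega_j),\qquad |\zeta_r\bar\zeta_j-g^2|^2=a_ra_j+g^2(\omega_r-\omega_j)^2 .$$

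Therefore $\varepsilon|e_{rj}|\le k(x_r-x_j)$, where $k(x)=(1+x^2)^{-1/2}$. By (16),

$$a_0\,\tau(Q_{\omega_0}C[w]^q)=\int_{\mathbb R^q}\prod_{r=1}^qv(\omega_r)\prod_{r=0}^q(\varepsilon+\varepsilon e_{r+1,r})\Big[\varepsilon^{q-1}\sum_{\mathcal D}\prod_{r\bar j\in\mathcal D}e_{rj}\Big]\frac{dx}{(2\pi)^q}. \tag{17}$$

The bracket is bounded by a constant depending only on $q$.

Expand the middle product. Choosing the summand $\varepsilon$ in $d\ge1$ factors cuts the cycle $x_0,\dots,x_q$ into $d$ paths. Splitting at $|x-x'|=1/\varepsilon$ shows that

$$\sup_{x'}\int v(\omega_0+\varepsilon x)\,k(x-x')\,dx=O(\log(1/\varepsilon)).$$

Integrate each path from its ends. Each of the $d-1$ paths that avoid $x_0$ leaves one free integral, equal to $\|v\|_1/\varepsilon$. Every such term is therefore $O(\varepsilon\log^q(1/\varepsilon))$, uniformly in $\omega_0$.

The remaining term is dominated by a constant times $\prod_{r=0}^qk(x_{r+1}-x_r)$. This function is integrable by Young's inequality, because $k\in L^{(q+1)/q}$.

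Now take any sequence $\varepsilon\to0$ and any frequencies $\omega_0=\omega_0(\varepsilon)$. Pass to a subsequence along which $a_0/\varepsilon\to\eta\in[1,\infty]$ and $v(\omega_0)\to v_0$.

- If $\eta=\infty$, then $\varepsilon|e_{10}|\le\sqrt{\varepsilon/a_0}\to0$, so (17) tends to zero.
- If $\eta<\infty$, then $v(\omega_r)\to v_0$ and $\varepsilon e_{rj}\to(\eta+i(x_r-x_j))^{-1}$ pointwise.

In both cases, dominated convergence and a rescaling of $x$ give

$$a_0\,\tau(Q_{\omega_0}C[w]^q)\to b_q\,(v_0/\eta)^q, \tag{18}$$

where

$$b_q=\int_{\mathbb R^q}\prod_{r=0}^q\frac1{1+i(x_{r+1}-x_r)}\sum_{|\mathcal D|=q-1}\ \prod_{r\bar j\in\mathcal D}\frac1{1+i(x_r-x_j)}\,\frac{dx}{(2\pi)^q}.$$

Set $b_0=1$.

### A.3 The constants

We identify $b_q$ through the discrete-time covariance

$$\Sigma=\sum_{j\ge0}g^{2j}c^jc^{*j}=\mathbb E_\theta\,Q(e^{i\theta}).$$

Its critical moments were found by Zavatone-Veth (2026). We include a short derivation.

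Apply (16) with $\zeta_r=e^{i\varepsilon x_r}$, so that $a_r=\varepsilon$. Only differences of angles occur, so we may set $x_0=0$. Then $\varepsilon^{2q+1}\tau(\Sigma^{q+1})$ is the integral (17) with $v=1$, with each variable on a circle of length $2\pi/\varepsilon$.

On this circle, $\varepsilon|e_{rj}|=O(k(\operatorname{dist}(x_r,x_j)))$, and $\varepsilon e_{rj}\to(1+i(x_r-x_j))^{-1}$ locally uniformly. Terms that contain a summand $\varepsilon$ vanish as before. By Young's inequality on the circle, the region where some consecutive distance exceeds $H$ contributes $O(\|k\mathbf 1_{|x|>H}\|_{(q+1)/q})$. Letting $H\to\infty$ gives

$$\tau(\Sigma^p)=(b_{p-1}+o(1))\,\varepsilon^{1-2p}.$$

Write $c=u|c|$, with $u$ a Haar unitary free from $|c|$. The conjugates $u^j|c|u^{-j}$ are free, and $\Sigma$ lies in the closed algebra generated by those with $j\ge1$. Hence $\Sigma$ is free from $c^*c$, whose free cumulants all equal one. Since $\Sigma-1=g^2c\Sigma c^*$,

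$$\tau((\Sigma-1)^p)=g^{2p}\sum_{\pi\in\mathrm{NC}(p)}\ \prod_{V\in\pi}\tau(\Sigma^{|V|}),$$

where $\mathrm{NC}(p)$ is the set of noncrossing partitions. A partition with $d$ blocks contributes $O(\varepsilon^{d-2p})$. For $p\ge2$, it follows that

$$(1-g^{2p})\,\tau(\Sigma^p)=\frac p2\sum_{j=1}^{p-1}\tau(\Sigma^j)\tau(\Sigma^{p-j})+O(\varepsilon^{3-2p}).$$

Thus $b_q=\frac12\sum_{i+j=q-1}b_ib_j$, and $b_q=2^{-q}\mathrm{Cat}_q$.

To finish, note that $f\mapsto a_0\tau(Q_{\omega_0}f(C[w]))$ defines a probability measure on $[0,\infty)$. By (18), its moments converge to those of the bounded variable $(v_0/\eta)M/2$. It therefore converges weakly. Take $f(x)=(1+x)^{-1}$ and use $w(\omega_0)/a_0^2\to v_0/\eta$. This proves (15) along the subsequence. The original sequence was arbitrary, so the convergence is uniform. ∎

## B REDUCTION TO INDEPENDENT MODES

Some power of $gc$ has norm below one. By norm convergence, for large $N$ we have $\|A\|\le4$, and $\|(gG_N)^j\|$ decays geometrically, uniformly in $N$. Consequently, at fixed $\varepsilon$:

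- $\|e^{-At}\|$ decays exponentially, uniformly in $N$.
- The Neumann series of $(1+i\omega)R_\omega$ converges uniformly in $\omega$ and $N$. In particular, $a(\omega)Q_\omega$ is bounded and equicontinuous in norm.
- By polynomial approximation, $a(\omega)\tau_N(Q_\omega(I+C[w])^{-1})$ converges to its circular value uniformly in $\omega$. This holds for each fixed filter and for $w=0$.

We also use two bounds that do not depend on $\varepsilon$:

$$Q_\omega\succeq(4+|\omega|)^{-2}I,\qquad \|R_\omega\|\le2/|\omega|\quad(|\omega|\ge8). \tag{19}$$

**Lemma 2 (Periodization).** *Let $L'\ge L+\sqrt N$ and $\omega_k=2\pi k/L'$. With independent $\xi_k\sim\mathcal{CN}(0,I)$, define*

$$x_t^{\rm per}=\frac1{\sqrt{L'}}\sum_{k\in\mathbb Z}e^{i\omega_kt}X_k,\qquad X_k=R_{\omega_k}\xi_k. \tag{20}$$

*The laws of $x$ and $x^{\rm per}$ on $[0,L]$ have total variation distance $o_N(1)$.*

*Proof.* Equation (20) is the Fourier series of the solution of (1) on $[0,L']$ with equal endpoint values. That solution starts at

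$$x_0^{\rm per}=(I-e^{-AL'})^{-1}\int_0^{L'}e^{-A(L'-t)}\,dB_t .$$

Given $B|_{[0,L]}$, this vector is Gaussian. Its mean is exponentially small in $\sqrt N$, in mean square. Its covariance is exponentially close to the stationary covariance $\int_0^\infty e^{-At}e^{-A^*t}dt\succeq I/8$.

The stationary $x_0$ has exactly that covariance and is independent of $B|_{[0,L]}$. Hence the relative entropy between the two joint laws of the initial state and $B|_{[0,L]}$ tends to zero. Both paths are the same function of this pair, so Pinsker's inequality applies. ∎

We use the following Gaussian case of Wagner et al. (2012, Theorem 1).

**Deterministic equivalent.** *Fix $\lambda>0$. Let $Y_k\sim\mathcal{CN}(0,\Theta_k)$ be independent, with uniformly bounded $\|\Theta_k\|$. Suppose that their number divided by $N$ has a finite positive limit. For positive vectors $\rho$, set*

$$D(\rho)=\Big(I+\frac1N\sum_k\frac{\Theta_k}{\rho_k}\Big)^{-1},\qquad \Phi(\rho)_k=\lambda+\tau_N(\Theta_kD(\rho)).$$

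*Then $\Phi$ has a unique fixed point $\rho^\circ$. For deterministic matrices $H_N$ of bounded norm, almost surely*

$$\tau_N\big(H_N(\Gamma_\lambda-D(\rho^\circ))\big)\to0,\qquad \Gamma_\lambda=\Big(I+\frac1{\lambda N}\sum_kY_kY_k^*\Big)^{-1}. \tag{21}$$

The quantities in (21) are bounded, so the convergence also holds in mean. It is uniform over bounded families of $H_N$, because the sequence is arbitrary.

The map $\Phi$ is continuous, bounded, order preserving, and at least $\lambda$. Its iterates from a subsolution increase to $\rho^\circ$, and those from a supersolution decrease to $\rho^\circ$. This is the standard monotone iteration of Yates (1995). Hence

$$\rho^-\le\Phi(\rho^-),\quad \rho^+\ge\Phi(\rho^+)\quad\Longrightarrow\quad \rho^-\le\rho^\circ\le\rho^+,\quad D(\rho^-)\preceq D(\rho^\circ)\preceq D(\rho^+). \tag{22}$$

## C PROOFS FOR THE RECORDING-LENGTH FLOOR

Work in the periodic model with $L'/N\to\ell\varepsilon$. Fix $\Omega\ge8$, and call an index $k$ *slow* if $|\omega_k|\le\Omega$ and *fast* otherwise. The number $n_0$ of slow indices satisfies $n_0/N\to\ell\varepsilon\Omega/\pi$. We let $\Omega\to\infty$ only after the ordered limit. Put

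$$r(\omega)=\frac1{a(\omega)+\ell\varepsilon/2}.$$

### C.1 Slow modes

**Lemma 3.** *For slow $k$, let $Y_k\sim\mathcal{CN}(0,\Theta_k)$ be independent, with $Q_{\omega_k}\preceq\Theta_k\preceq(1+o(1))Q_{\omega_k}$ uniformly. Let $P_0$ project onto the complement of their span. Then, uniformly in $\omega\in\mathbb R$,*

$$\mathbb E\,\tau_N(Q_\omega P_0)=(1+o(1))\,r(\omega).$$

*Proof.* Take any positive $\lambda=\lambda_\varepsilon\to0$. For fixed $\chi>0$, try $\rho_k=\chi r(\omega_k)$. The Riemann sum $N^{-1}\sum_kQ_{\omega_k}/\rho_k$ is within $o_N(1)$ in norm of $C[w_*/\chi]$, where

$$w_*=\ell\varepsilon\,(a+\ell\varepsilon/2)\,\mathbf 1_{[-\Omega,\Omega]}.$$

Replacing $Q_{\omega_k}$ by $\Theta_k$ changes $D(\rho)$ by a factor $1+o(1)$ in the positive semidefinite order.

The function $v=w_*/(\varepsilon a)$ is bounded, is supported in $[-\Omega,\Omega]$, and has derivative $O(\varepsilon^{-1/2})$ inside that interval. So Lemma 1 applies.

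For $|\omega|\le\Omega$ we have $1+2w_*/a^2=(1+\ell\varepsilon/a)^2$, and hence $m(w_*/a^2)/a=r$. For $|\omega|>\Omega$, the same expression equals $1/a=(1+o(1))r$. By (14), uniformly in $\omega$ and up to factors $1+o(1)$,

$$\tau_N(Q_\omega D(\rho))\ \text{ lies between }\ r(\omega)\ \text{ and }\ \sqrt\chi\,r(\omega). \tag{23}$$

On the slow band, $r$ is bounded below independently of $\varepsilon$, so the term $\lambda$ in $\Phi$ is negligible. For small $\varepsilon$ and then large $N$, the trial vector is therefore a subsolution if $\chi<1$ and a supersolution if $\chi>1$. Apply (21)–(23) and let $\chi\to1$ from both sides. This gives

$$\mathbb E\,\tau_N(Q_\omega\Gamma_\lambda)=(1+o(1))\,r(\omega).$$

It remains to remove $\lambda$. Let $Y$ have columns $Y_k$, and let $\delta_k$ be the distance from $Y_k$ to the span of the other columns. Then $\Gamma_\lambda\succeq P_0$, and

$$\tau_N(\Gamma_\lambda-P_0)\le\lambda\operatorname{tr}(Y^*Y)^{-1}=\lambda\sum_k\delta_k^{-2}.$$

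By (19), $(4+\Omega)^2\delta_k^2$ stochastically dominates a unit-scale gamma variable of shape $N-n_0+1$. The right side thus has mean at most $\lambda(4+\Omega)^2n_0/(N-n_0)$. Choose $\lambda_\varepsilon$ so small that $\lambda_\varepsilon\limsup_N\sup_\omega\|Q_\omega\|/r(\omega)\to0$. ∎

### C.2 Fast modes

**Lemma 4.** *Fix $\bar\alpha<1$. Let $P_0$ be a deterministic orthogonal projection of rank $N-n_0\ge N/2$. Let $Z'$ have columns $\sum_{k\ \mathrm{fast}}f_{jk}X_k$, where the sequences $(f_{jk}/\omega_k)_k$ are square summable and span a space of dimension $d\le\bar\alpha(N-n_0)$. Let $\Pi$ project onto the column space of $P_0Z'$. Uniformly over these choices,*

$$\Big\|\mathbb E\,\Pi-\frac d{N-n_0}P_0\Big\|\le\frac{C_{\bar\alpha}}\Omega+o_N(1).$$

*Proof.* Write $i\omega_kR_{\omega_k}=I+E_k$. By (19), $E_k=-AR_{\omega_k}$ has norm at most $8/\Omega$. Orthonormalizing the coefficient sequences does not change the column space. We may therefore replace $Z'$ by an $N\times d$ matrix $W+W'$ with columns

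$$W_j=\sum_ku_{jk}\xi_k,\qquad W_j'=\sum_ku_{jk}E_k\xi_k,$$

where the sequences $(u_{jk})_k$ are orthonormal. The entries of $W$ are independent standard complex Gaussians.

For a deterministic matrix $H$ with columns $H_j$,

$$\mathbb E|\operatorname{tr}(H^*W')|^2=\sum_k\Big\|E_k^*\sum_j\bar u_{jk}H_j\Big\|^2\le(8/\Omega)^2\|H\|_F^2 .$$

So $(8/\Omega)W$ has the law of $W'$ plus an independent centered Gaussian matrix. Jensen's inequality gives

$$\mathbb E\|W'\|\le(8/\Omega)\,\mathbb E\|W\|=O(\sqrt N/\Omega).$$

The matrix $P_0W$ is standard Gaussian on the range of $P_0$. Its least singular value $s_{\min}$ exceeds $c_{\bar\alpha}\sqrt N$ with probability $1-o_N(1)$ (Bai & Silverstein, 2010, Chapter 5). This is uniform in $d$, because deleting columns cannot decrease $s_{\min}$. By unitary invariance, the projection $\Pi_0$ onto its column space has mean $dP_0/(N-n_0)$.

Finally, $(I-\Pi)P_0W=-(I-\Pi)P_0W'$, so $\|(I-\Pi)\Pi_0\|\le\|W'\|/s_{\min}$. If this bound is below one, both projections have rank $d$, and $\|\Pi-\Pi_0\|=\|(I-\Pi)\Pi_0\|$. In every case,

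$$\|\Pi-\Pi_0\|\le\min(1,\|W'\|/s_{\min}).$$

Taking expectations completes the proof. ∎

### C.3 Proof of Theorem 1

**Lower bound.** Since $0\preceq\Gamma\preceq I$, Lemma 2 with $L'=L+\sqrt N$ lets us use the periodic path, uniformly over designs and filters. The series (20) converges in mean square uniformly in $t$. Each feature is therefore a linear combination of the $X_k$ with bounded deterministic coefficients.

Let $Z'$ collect the fast parts of the features, and let $P_0$ project onto the complement of all slow $X_k$. Every feature lies in the span of the slow modes and the columns of $Z'$. Hence $\Gamma\succeq P_0-\Pi$.

Condition on the slow modes and apply Lemma 4 with $d\le n$ and a fixed $\bar\alpha\in(\alpha,1)$. Since $\Pi=P_0\Pi P_0$,

$$\mathbb E\,\Gamma\succeq\Big(1-\frac n{N-n_0}-\frac{C_{\bar\alpha}}\Omega-o_N(1)\Big)\,\mathbb EP_0 .$$

Apply Lemma 3 with $Y_k=X_k$, and then let $\Omega\to\infty$. Uniformly in $\omega$ and in the design,

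$$\mathbb E\,\tau_N(Q_\omega\Gamma)\ge(1-\alpha-o(1))\,r(\omega). \tag{24}$$

Also $\tau_N(Q_\omega)=(1+o_N(1))/a(\omega)$ uniformly. Integrating both estimates against $w$ proves the first inequality in (5). The second follows from $a\ge\varepsilon$.

**Attainment.** Let $\Delta=L/n$. As $N\to\infty$, it converges to $\ell\varepsilon/\alpha_\varepsilon$, which tends to zero with $\varepsilon$. Put $n'=n+\lceil\sqrt N/\Delta\rceil$ and $L'=n'\Delta$. Pass to the periodic path and add the $n'-n$ missing snapshots. This changes $\Gamma$ by a matrix of rank $O(\sqrt N)$ and norm at most one, which is negligible.

By a discrete Fourier transform, the $n'$ snapshots span the same space as the independent vectors

$$Y_k=\sum_{j\equiv k\ (\mathrm{mod}\ n')}X_j .$$

For small $\varepsilon$ we have $\Omega<\pi/\Delta$, so the slow indices lie in distinct residue classes. For slow $k$, (19) gives

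$$Q_{\omega_k}\preceq\operatorname{Cov}(Y_k)\preceq Q_{\omega_k}+O(\Delta^2)I\preceq(1+o(1))\,Q_{\omega_k}.$$

Lemma 3 applies to these $n_0$ vectors.

The other $n'-n_0$ vectors are independent of them and involve disjoint sets of fast modes. Lemma 4 applies to those with $d=n'-n_0$. Now $\Gamma=P_0-\Pi$ exactly, and both lemmas are two-sided. So (24) holds with equality. ∎

### C.4 Proof of Corollary 1

Here

$$\Gamma=\Big(I+\frac1{N\sigma^2}\int_0^Lx_tx_t^*\,dt\Big)^{-1}.$$

Replacing $\sigma$ by $\min(\sigma,\sqrt\varepsilon)$ can only lower the risk, so assume $\sigma\to0$. Pass to the periodic path with $L'=L+\sqrt N$, and extend the integral to $[0,L']$. This again lowers the risk.

By Parseval's identity, the extended integral is $\sum_kX_kX_k^*$. After division by $N\sigma^2$, split it as $H_0+H_1$, where $H_0$ contains the terms with $|\omega_k|\le1/\sigma$. The number of those terms is $(\ell\varepsilon/(\pi\sigma)+o_N(1))N$. By (19),

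$$\|\mathbb EH_1\|\le\frac{4\ell\varepsilon}{\pi\sigma}+o_N(1)=o(1).$$

Inversion is operator convex, and $H_1$ is independent of $H_0$. Therefore

$$\mathbb E(I+H_0+H_1)^{-1}\succeq\frac{\mathbb E(I+H_0)^{-1}}{1+\|\mathbb EH_1\|}\succeq(1-o(1))\,\mathbb EP,$$

where $P$ projects onto $\ker H_0$. The proof of (24) applies to the modes in $H_0$, with $\alpha=0$. ∎

## D PROOFS FOR THE SLIDING-WINDOW LAW

### D.1 Proof of Theorem 2

Here $\Gamma=(I+\varepsilon ZZ^*/(\lambda N))^{-1}$, and

$$\operatorname{tr}(I-\Gamma)=n-\lambda\operatorname{tr}(K+\lambda)^{-1}. \tag{25}$$

At fixed $\varepsilon$, the ratio $n/N$ has a positive limit. It therefore suffices to study $\tau_N(H_N\Gamma)$ for bounded deterministic $H_N$.

**Reduction.** Replace $h$ by $h_N=h\mathbf 1_{[-\sqrt N,\sqrt N]}$. Each column changes in mean square by at most $T\|h-h_N\|_1^2\,\mathbb E\|x_0\|^2=N\,o_N(1)$. The same bound holds for the periodic path.

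The map $Y\mapsto(I+YY^*)^{-1}$ is Lipschitz in Frobenius norm, as one sees by applying $(1+x^2)^{-1}$ to the Hermitian dilation of $Y$. So truncation changes $\tau_N(H_N\Gamma)$ by $o_N(1)$ in mean.

The truncated windows lie in an interval of length $nsT+O(\sqrt N)$. Apply Lemma 2 with $L'=n'sT$ and a suitable $n'=n+O(\sqrt N)$. Then restore $h$ and add the $n'-n$ missing windows, both at negligible cost.

A unitary discrete Fourier transform of the columns leaves $\Gamma$ unchanged. It turns the columns of $\sqrt\varepsilon Z$ into independent Gaussian vectors with covariances

$$\Theta_l=\frac\varepsilon s\sum_k\psi(u_k)\,Q_{u_k/T},\qquad u_k=\frac{\theta_l+2\pi k}s,\qquad\theta_l=\frac{2\pi l}{n'}. \tag{26}$$

In the case $s=\infty$, the stride in this reduction is $s_\varepsilon$.

**The fixed point.** The function $t$ in (9) is continuous, periodic and bounded away from zero, and $t\le\gamma/\lambda$. It is constant when $s=\infty$. Equation (9) can be rewritten as

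$$\gamma/t(\theta)=\lambda+\langle\psi\,m(t(\theta)\psi)\rangle_\theta. \tag{27}$$

For fixed $\chi>0$, try $\rho_l=\chi\gamma/t(\theta_l)$. The Riemann sum $N^{-1}\sum_l\Theta_l/\rho_l$ is within $o_N(1)$ in norm of $C[w/\chi]$, where

$$w(\omega)=\varepsilon^2\,\psi(T\omega)\,t(sT\omega).$$

The function $v=w/(\varepsilon a)$ is bounded, and its integral is $O(1/T)$. It satisfies the continuity hypothesis of Lemma 1, because $\psi$ and $t$ are uniformly continuous, $T\varepsilon\to0$, and $\varepsilon/a$ has derivative $O(\varepsilon^{-1/2})$.

For bounded $u$, we have $a(u/T)/\varepsilon\to1$ uniformly, since $T\sqrt\varepsilon\to\infty$. The terms of (26) with $|u_k|>H$ contribute $O(1/H)$ to $\Phi(\rho)_l$, by the decay of $\psi$ and the bound $\varepsilon\tau(Q_\omega)\le1$. Lemma 1 therefore gives, uniformly in $l$,

$$\Phi(\rho)_l=\lambda+\langle\psi\,m(t(\theta_l)\psi/\chi)\rangle_{\theta_l}+o(1).$$

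When $s_\varepsilon\to\infty$, we also used that the alias sums are Riemann sums, which converge to their integral uniformly in $\theta$.

By (14) and (27), $\Phi(\rho)_l$ lies between $\gamma/t(\theta_l)$ and $\sqrt\chi\,\gamma/t(\theta_l)$, up to $o(1)$. Since $\gamma/t\ge\lambda$, the trial vector is eventually a subsolution for $\chi<1$ and a supersolution for $\chi>1$. By (22), uniformly in $l$,

$$\rho_l^\circ=\gamma/t(\theta_l)+o(1). \tag{28}$$

For independent windows, every $\Theta_l$ equals $\varepsilon C[w_T]$, and the argument for $s=\infty$ applies directly.

**Risk.** The average of the $\Theta_l$ is within $o_N(1)$ in norm of $\varepsilon C[w_T]$. Also $\varepsilon\tau(C[w_T])\to1$. By (21), $\mathcal R[w_T]$ is the average of $\rho_l^\circ-\lambda$, up to $o(1)$. Equations (27) and (28) give (11).

**Spectrum.** The fixed-point equation gives

$$\operatorname{tr}(I-D(\rho^\circ))=\sum_l(1-\lambda/\rho_l^\circ).$$

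With (21), (25) and (28), this yields

$$n^{-1}\operatorname{tr}(K+\lambda)^{-1}\longrightarrow\mathbb E_\theta\,t(\theta)/\gamma\qquad\text{in probability}. \tag{29}$$

The cumulants (10) equal $\langle\psi\,\mathbb E(\gamma\psi M/2)^{p-1}\rangle_\theta$. They define a compactly supported law $\mu_{s,\theta}$ on $[0,\infty)$, obtained as a limit of free compound Poisson laws with positive jumps. Its $R$-transform is $z\mapsto\langle\psi\,m(-\gamma z\psi)\rangle_\theta$.

Consequently $S=\int(x+\lambda)^{-1}\mu_{s,\theta}(dx)$ satisfies

$$1/S=\lambda+\langle\psi\,m(\gamma S\psi)\rangle_\theta$$

for large $\lambda$, and by analyticity for all $\lambda>0$. Comparison with (27) gives $S=t(\theta)/\gamma$. The limit in (29) is therefore $\int(x+\lambda)^{-1}\mu_s(dx)$. This holds for every $\lambda>0$, and $\mu_s$ is a probability measure, so weak convergence in probability follows. ∎

### D.2 Proof of Corollary 2

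Unfolding the alias sum in (11) gives

$$\mathcal R_s=\int\psi(u)\,m\big(t(su)\psi(u)\big)\,\frac{du}{2\pi}.$$

Fix $u$ with $\psi(u)>0$, and write $t=t(su)$. Multiplying (9) by $s$ gives

$$s\lambda t+\sum_k\Big(\sqrt{1+2t\psi(u+2\pi k/s)}-1\Big)=\ell .$$

The term $k=0$ forces $t\le(\ell+\ell^2/2)/\psi(u)$. All other terms on the left then sum to $O(s)$, by the decay of $\psi$. Thus $\sqrt{1+2t\psi(u)}\to1+\ell$, and $m(t\psi(u))\to2/(2+\ell)$. Dominated convergence and $\int\psi=2\pi$ complete the proof. ∎

### D.3 Proof of Corollary 3

Let $f(x)=\int_0^xm(y)\,dy$. For $t>0$, define

$$\Lambda_\theta(t)=\langle f(t\psi)\rangle_\theta+\lambda t-\gamma-\gamma\log(\lambda t/\gamma).$$

The function $t\Lambda_\theta'(t)$ is the left side of (9) minus $\gamma$, and it is strictly increasing. Hence $t(\theta)$ is the unique minimizer of $\Lambda_\theta$.

The derivative of the minimum with respect to $\lambda$ is $t(\theta)-\gamma/\lambda$. The minimum lies between $0$ and $\langle f(\gamma\psi/\lambda)\rangle_\theta$, so it vanishes as $\lambda\to\infty$. Since $t(\theta)/\gamma=\int(x+\lambda)^{-1}\mu_{s,\theta}(dx)$, integration in $\lambda$ gives

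$$\gamma\int\log(1+x/\lambda)\,\mu_{s,\theta}(dx)=\min_{t>0}\Lambda_\theta(t).$$

The same identity holds for $\mu_\infty$, with $\mathbb E_\theta\Lambda_\theta$ in place of $\Lambda_\theta$. Let $t_\infty(\lambda)$ be the minimizer in that case. Then

$$\mathbb E_\theta\min_t\Lambda_\theta(t)\le\mathbb E_\theta\Lambda_\theta(t_\infty),$$

which is (12). By continuity in $\theta$, equality forces $t(\theta)=t_\infty(\lambda)$ for every $\theta$.

Suppose that equality holds on a set of $\lambda$ with an accumulation point in $(0,\infty)$. The function $t_\infty$ is continuous and strictly decreasing. So $\langle\sqrt{1+2t\psi}-1\rangle_\theta$ is independent of $\theta$ on a set of $t$ with a positive accumulation point. This expression is analytic for $t>-1/(2\max\psi)$. Its Taylor coefficients at zero are therefore independent of $\theta$, and so are all the power sums

$$\sum_k\psi\big((\theta+2\pi k)/s\big)^p,\qquad p\ge1.$$

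Power sums determine the nonzero terms of a summable nonnegative sequence, up to order. It follows that $\psi$ takes only countably many values on $\mathbb R$. A continuous function with countable range is constant, which contradicts $\int\psi=2\pi$. ∎
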